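# Trading Exploration for Steps: Exchange Rates for Masked Diffusion on Weakly Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Explorative Modeling proposes that training with $K$ candidates per prediction can substitute for generation steps. We determine the rate of this substitution for masked diffusion on $n$ tokens. Our models score $K$ product distributions on the next block with the smooth best-of-$K$ loss, and our error is the excess population loss, which bounds the KL error of the sampler. The data are *stable*: along a random unmasking order, conditional token probabilities stay bounded below and conditional covariances stay bounded in operator norm.

For binary tokens, constant error and polynomial $K$, the following worst-case step counts are tight up to logarithms. Without exploration, $n$ steps are needed, even with the best adaptive unmasking policy. With $K$ **enumerated** candidates the count is $n/K$ for all $K\le n^{3/10}$, so candidates replace steps one for one. With $K$ **independently sampled** candidates it is $\min\{n,\ n^2/K^2+n^{2/3}\}$. Both forms saturate at $n^{2/3}$ steps once $K\ge n^{2/3}$. For enumerated candidates with $n^{3/10}<K<n^{2/3}$, our bounds differ by at most $n^{1/30}$.

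> *How many steps is a candidate worth?*

## 1 Introduction

A masked diffusion model saves time by revealing several tokens at once. Because it draws them independently, it loses their dependence, and the usual remedy is to take more steps.

Gladstone, Ji and Du [1] propose another remedy. Their Explorative Models (XMs) produce $K$ candidates during training and learn from those that match the data. They argue that factoring training and factoring generation are *substitutable*, and their experiments favor fewer steps as $K$ grows. Their theory covers a single prediction, and they leave open how its gains compose over a sampler's steps. This raises the question we study: *what is the exchange rate?*

The obvious answer is discouraging. Choosing one of $K$ candidates conveys $\log K$ nats, enough to spell out $O(\log K)$ tokens, so exploration should save a factor of about $\log K$. For unrestricted data over large vocabularies this is correct (Proposition 4).

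For weakly dependent data, exploration is exponentially more valuable than this count suggests. Our contributions are:

- **Polynomial savings on every stable distribution.** Enumerated candidates need $\tilde O(n/K+n^{7/10})$ steps, and sampled candidates need $\tilde O(n^2/K^2+n^{2/3})$. A uniformly random unmasking order suffices (Theorem 1).
- **Lower bounds for every adaptive policy.** One stable spin glass forces $\tilde\Omega(n/K+n^{2/3})$ steps for polynomial $K$. With sampled candidates it also forces $\tilde\Omega(\min\{n,n^2/K^2\})$ steps (Theorem 2).
- **A separation between the two forms of exploration.** At $K=n^{3/10}$, enumeration saves a factor $\tilde\Theta(K)$ in the worst case, while sampling saves only logarithms (Corollary 3).

All step counts refer to constant excess training loss, defined next.

## 2 Background

### 2.1 Masked Generation with Exploration

Let $X\sim P$ be a sequence in $[V]^n$. A *context* is a set of revealed positions with their values. A *policy* maps each context to a block $B$ of masked positions to reveal next. It may use a random seed independent of $X$. It has $T$ steps if it always finishes within $T$ blocks. This covers random-order, left-to-right and context-dependent unmasking. Write $P_B$ for the law of $X_B$ given the context.

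A *head* sees the context and the block, and proposes product distributions on $[V]^B$, called *candidates*. Both of the following forms are discussed in [1, Appendix F].

**Sampled candidates.** The head specifies a distribution over products. Training draws $q_1,\dots,q_K$ independently from it and pays $-\log Q(X_B)$, where $Q=\frac1K\sum_kq_k$. This is the smooth Forward XM loss. Inference draws one candidate and samples the block from it.

**Enumerated candidates.** The head specifies products $q_1,\dots,q_K$ and weights $\pi_k$. Training pays $-\log Q(X_B)$, where $Q=\sum_k\pi_kq_k$. Inference draws $k\sim\pi$ and samples from $q_k$.

The expected loss summed over steps, minus the entropy of $P$, is the **excess loss**

$$\mathcal E=\mathbb E\sum_{\text{blocks }B}\mathrm{KL}(P_B\,\|\,Q).$$

By the chain rule and convexity, $\mathrm{KL}(P\,\|\,\text{output law})\le\mathcal E$. Equality holds for enumerated candidates with a deterministic policy. At $K=1$, $\mathcal E$ is the error studied in [2, 3, 4].

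### 2.2 Stable Distributions

Let $Y\in\{0,1\}^{nV}$ be the one-hot encoding of $X$. Fix $\alpha>0$ and let $\lambda\ge1$.

> **Stability.** A context is *good* if, given it, every masked token takes every value with probability at least $\alpha$, and $\|\mathrm{Cov}(Y)\|_{\rm op}\le\lambda$. The distribution $P$ is *$(\alpha,\lambda)$-stable* if, when $X\sim P$ is revealed in uniformly random order, all contexts encountered are good with probability at least $1-n^{-10}$.

These are high-probability versions of bounded marginals and spectral independence, standard hypotheses in sampling theory [5, 6]. They allow strong local correlations together with dense long-range ones. No graphical or latent structure is assumed.

Throughout, $n$ is large and $L=\log n$. Constants, including those in $\lesssim$, depend only on $\alpha$ (note that $V\le1/\alpha$). Tildes also hide powers of $L$.

## 3 Approach

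**Pairs carry the leading error.** Take $\lambda=O(1)$. A product head loses $O(b^2/n)$ on a random block of $b$ tokens, and so $O(b)$ over $n/b$ blocks. We show that matching the pairwise correlations lowers the total to $\tilde O(b^3/n)$. This permits $b\approx n^{1/3}$.

**Few candidates can match all pairs.** Each candidate biases one token and nudges the others according to their correlation with it. About $b$ such candidates reproduce all $b^2$ correlations.

**Sampling adds noise.** In the worst case, the candidates' means must have variance about $b^{3/2}/\sqrt n$. An average of $K$ independent candidates then costs $b^{3/2}/(K\sqrt n)$ per block.

**Random couplings make these costs unavoidable.** In a spin glass, most blocks have a correlation matrix far from every low-rank matrix, however the blocks are chosen.

## 4 Results

### 4.1 Exploration as a Substitute for Steps

**How many steps does exploration save?**

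**Theorem 1.** *Let $P$ be $(\alpha,\lambda)$-stable, $K\ge1$ and $0<\varepsilon\le1$. There are a policy and heads with $\mathcal E\le\varepsilon$ and*

$$\text{enumerated:}\quad T=\tilde O\Big(\frac nK+\Big(\frac{\lambda^2n^2}{\varepsilon}\Big)^{1/3}+\Big(\frac{\lambda^4n^7}{\varepsilon}\Big)^{1/10}\Big),$$

$$\text{sampled:}\quad T=\tilde O\Big(\frac{\lambda n^2}{\varepsilon^2K^2}+\Big(\frac{\lambda^2n^2}{\varepsilon}\Big)^{1/3}\Big).$$

*The policy uses a uniformly random order, with block sizes depending only on $n,K,\alpha,\lambda,\varepsilon$.*

Every population minimizer of the loss under this policy therefore generates $P$ to KL error at most $\varepsilon$. The second bound also holds for enumerated heads, which can keep the best realization of the $K$ draws.

> **Takeaway:** On stable data with constant $\lambda$, polynomially many candidates lower the step count to $\tilde O(n^{2/3})$.

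### 4.2 Limits of the Substitution

**Can a better head or policy save more?**

**Theorem 2.** *For every large $n$ there is a $(1/20,1)$-stable distribution on $\{\pm1\}^n$ with the following property. For every $K\le\exp(n^{1/5})$, every $T$-step policy and all heads with $\mathcal E\le1$,*

$$\text{enumerated:}\quad T=\tilde\Omega\Big(\frac nK+\Big(\frac n{\log 2K}\Big)^{2/3}\Big),$$

$$\text{sampled:}\quad T=\tilde\Omega\Big(\min\Big\{n,\frac{n^2}{K^2}\Big\}+\Big(\frac n{\log 2K}\Big)^{2/3}\Big).$$

Since $n$ single-token steps are always exact, the two theorems give the exchange rates.

**Corollary 3.** *Fix $V=2$, $\alpha\le1/20$, $\lambda\ge1$ and $0<\varepsilon\le1$. Up to logarithms, the worst-case number of steps needed for $\mathcal E\le\varepsilon$ on $(\alpha,\lambda)$-stable distributions is:*

| Exploration | Enumerated | Sampled |
|---|---|---|
| $1\le K\le n^{3/10}$ | $n/K$ | $n$ |
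| $n^{3/10}\le K\le n^{1/2}$ | between $n^{2/3}$ and $n^{7/10}$ | $n$ |
| $n^{1/2}\le K\le n^{2/3}$ | between $n^{2/3}$ and $n^{7/10}$ | $n^2/K^2$ |
| $n^{2/3}\le K\le n^{O(1)}$ | $n^{2/3}$ | $n^{2/3}$ |

**Is an assumption on the data needed?** An enumerated head can always list every value of $\lfloor\log K/\log V\rfloor$ tokens. For unrestricted data over a large vocabulary, this is optimal.

**Proposition 4.** *Let $V\ge n$ be prime. There is a distribution on $[V]^n$ such that, for every $K\ge V$ and either form of head, $\mathcal E\le1$ requires $T\ge c\,n\log V/\log K$, where $c>0$ is absolute.*

> **Takeaway:** On worst-case stable data, enumerated candidates replace steps one for one up to $K=n^{3/10}$. No polynomial amount of exploration gets below $\tilde\Omega(n^{2/3})$ steps.

## 5 Discussion

**The attainable gain grows with sequence length.** The experiments in [1] show larger gains at larger model and data scale. Corollary 3 gives an analogue for length: the worst-case speedup available from polynomial exploration is $\tilde\Theta(n^{1/3})$.

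**Mode counts do not explain this gain.** In the mixture that matches weak correlations, the latent carries $O(1)$ nats about the block. Many candidates are needed because the correlation matrix has high *rank*. This is why the number of candidates matters, and not only its logarithm.

## 6 Future Works

The main remaining question is the enumerated rate for $n^{3/10}<K<n^{2/3}$. Our construction stops at $n^{3/10}$ because it creates spurious fourth-order correlations, and we do not know whether they are unavoidable. It would also be useful to remove the lower bound on token probabilities.

## 7 Limitations and Conclusion

**Limitations.** These are population results for unrestricted heads. They do not address optimization or sample size, and the hidden logarithms make them uninformative at small $K$. We analyze the smooth loss on the next block, whereas the experiments in [1] use the hard minimum. We do not claim that natural language is stable.

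The lower bounds concern $\mathcal E$. They bound the output KL itself for enumerated heads with deterministic policies. Averaging over random orders or sampled candidates can make the output KL smaller than $\mathcal E$ (see [7] for orders).

**Conclusion.** On stable data, exploration and generation steps are substitutes at a polynomial rate. The rate depends on how candidates are produced, and with polynomially many candidates the substitution ends at $\tilde\Theta(n^{2/3})$ steps.

## A Related Works

**Product heads.** The error of random-order unmasking is controlled by total and dual total correlation [2, 3, 4]. Both can be of order $n$ on stable data. Wen et al. [8] prove lower bounds for adaptive policies with product heads, and Chen and Wang [9] derive query lower bounds from narrow critical windows. The exponent $2/3$ also appears in [10], in a different model where guesses are checked by parallel conditional queries before they are accepted.

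**Mixture heads.** Mixtures of products were proposed as discrete diffusion heads by Hayakawa et al. [11], who show that they are universal with exponentially many components. Ahmed et al. [12] use finite mixtures with learned weights. The sampled loss is the importance-weighted bound of [13], as [1] notes. To our knowledge, none of these works gives the worst-case step count as a function of $K$.

**Techniques.** The covariance martingale in Lemma 5 is coordinate localization [14]. Lemma 7(a) is a block version of a known estimate [15]. The counting in Lemma 8 follows the standard argument that random matrices are rigid [17]. Reed–Solomon codes were used as hard instances for masked diffusion in [3].

## B Additional Theory: Proof of Theorem 1

**Overview.** Lemma 5 linearizes the conditionals within a block. Lemma 6 reduces the loss to matching pairs. Lemma 7 describes the pairs in a random block, and Section B.4 builds the candidates.

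**Setup.** Fix $\delta>0$ and a uniformly random order $j_1,\dots,j_n$. When $m$ tokens are masked, reveal the next $b=\max\{1,\lfloor\delta m\rfloor\}$. This takes $T\lesssim L/\delta$ steps. Single tokens are predicted exactly, so we consider only blocks with $2\le b\le\delta m$. Until Section B.5, assume

$$\delta n\ge2,\qquad\delta^3n^2\lambda^2\le L^{-6}.\tag{1}$$

Put $\theta=\sqrt{\delta\lambda}$. Then $\delta n\theta\le L^{-3}$, and in particular $\delta\lambda\le1/2$.

### B.1 Linearizing a Block

Let $\mathcal F_t$ be generated by the first $t$ positions and their values. Put $\mu^t=\mathbb E[Y\mid\mathcal F_t]$ and $\Sigma^t=\mathrm{Cov}(Y\mid\mathcal F_t)$. Revealing $X_j=a$ changes the mean by

$$d^t(j,a)=\Sigma^t_{\cdot,ja}/\mu^t_{ja}.$$

For a block starting at time $t$, freeze these updates:

$$\ell^s=\mu^t+\sum_{t<u\le s}d^t(j_u,X_{j_u}),\qquad\Gamma_B=\sum_{s=t}^{t+b-1}\big|\mu^s_{j_{s+1}}-\mathrm{proj}(\ell^s_{j_{s+1}})\big|^2.$$

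Here proj is the Euclidean projection onto probability vectors with entries at least $\alpha/2$.

**Lemma 5.** $\sum_B\mathbb E\,\Gamma_B\lesssim\delta^2\lambda n$.

*Proof.* Let $A^s=\mathrm{Cov}(\mu^{s+1}\mid\mathcal F_s)$. By the law of total covariance, $Z^s=\Sigma^{s+1}-\Sigma^s+A^s$ is a martingale difference, and $\sum_s\mathbb E\operatorname{tr}A^s=\operatorname{tr}\Sigma^0\le n$.

We always have $\|\Sigma^s\|_F,\|A^s\|_F\le n$ and $|d^s|^2\le2n$. Contexts that are not good therefore add $O(n^{-6})$ to each expectation bound below. Their total is negligible because $\delta^2\lambda n\ge1/n$, and we omit it. In a good context,

$$A^s=\frac1{n-s}\sum_{j\text{ masked},\,a}\frac{\Sigma^s_{\cdot,ja}(\Sigma^s_{\cdot,ja})^\top}{\mu^s_{ja}}\preceq\frac{(\Sigma^s)^2}{\alpha(n-s)}.$$

Sum the identity $\mathbb E\|\Sigma^{s+1}\|_F^2=\mathbb E\|\Sigma^s-A^s\|_F^2+\mathbb E\|Z^s\|_F^2$ over $s$. Since $\Sigma^n=0$,

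$$\sum_s\mathbb E\|Z^s\|_F^2\le2\sum_s\mathbb E\langle\Sigma^s,A^s\rangle\le2\lambda n.$$

Let $a_B$ and $z_B$ be the sums of $\mathbb E\operatorname{tr}A^s$ and $\mathbb E\|Z^s\|_F^2$ over the block. Within the block, $n-s\ge m/2$ and $\|A^s\|_F^2\lesssim(\lambda^2/m)\operatorname{tr}A^s$. Hence

$$\mathbb E|\mu^s-\mu^t|^2\le a_B,\qquad\mathbb E\|\Sigma^s-\Sigma^t\|_F^2\lesssim z_B+\delta\lambda^2a_B\le z_B+\lambda a_B.$$

The increments of $\mu^s-\ell^s$ are $\Delta^s=(d^s-d^t)(j_{s+1},X_{j_{s+1}})$. Columns of $\Sigma^t$ have squared norm at most $\lambda$, so

$$\mathbb E[|\Delta^s|^2\mid\mathcal F_s]\lesssim\frac1m\big(\|\Sigma^s-\Sigma^t\|_F^2+\lambda|\mu^s-\mu^t|^2\big).$$

Since $\sum_a\Sigma^t_{\cdot,ja}=0$, we have $\mathbb E[\Delta^s\mid\mathcal F_s]=-\Sigma^ty/(n-s)$. Here $y_{ja}=(\mu^s_{ja}-\mu^t_{ja})/\mu^t_{ja}$ on positions masked at time $s$, and $y_{ja}=0$ elsewhere. This drift has norm $\lesssim\lambda|\mu^s-\mu^t|/m$. Separating martingale and drift gives

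$$\mathbb E|\mu^s-\ell^s|^2\lesssim\delta(z_B+\lambda a_B)+\delta^2\lambda^2a_B\lesssim\delta(z_B+\lambda a_B).$$

The next position is uniform among the masked ones, and in a good context projection only decreases the error. So $\mathbb E\Gamma_B\lesssim\delta^2(z_B+\lambda a_B)$. Sum over blocks. ∎

### B.2 Reducing to Pairs

Call a context *regular* if it and all its one-token extensions are good. Each extension of a good context occurs next with probability at least $\alpha/n$. A given block therefore starts in an irregular context with probability $O(n^{-9})$. There we use the uniform head, at total cost $O(n^{-7})$.

Fix a regular context with marginals $\mu_i$. Choose $\phi_i:[V]\to\mathbb R^{V-1}$ with mean zero and identity covariance under $\mu_i$. Then $|\phi_i|^2\le1/\alpha$. On the masked positions, define the block matrix $G$ by $G_{ii}=0$ and $G_{ij}=\mathbb E\,\phi_i(X_i)\phi_j(X_j)^\top$. For an *edge* $e=\{i,j\}$, put

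$$g_e=\phi_i^\top G_{ij}\phi_j,\qquad w_e=\|G_{ij}\|_F^2.$$

The pair $(X_i,X_j)$ has density $1+g_e\in[\alpha,1/\alpha]$ with respect to $\mu_i\otimes\mu_j$, so $w_e\lesssim1$. Also $0\preceq I+G\preceq(\lambda/\alpha)I$, which gives

$$\sum_jw_{ij}\lesssim\lambda\quad\text{for every }i.\tag{2}$$

For a block $B$, let $\Pi=\bigotimes_{i\in B}\mu_i$. Summing over edges inside $B$, define

$$g=\sum_eg_e,\qquad w=\sum_ew_e,\qquad W=\sum_{e\ne f}w_ew_f.$$

Let $e^*$ be the heaviest edge and $w'=w-w_{e^*}$. Then $ww'\le W$. Counting disjoint and adjacent pairs of edges with (2), a random block has

$$\mathbb EW\lesssim\delta^4m^2\lambda^2+\delta^3m\lambda^2\lesssim\delta^4n^2\lambda^2.\tag{3}$$

Let $\Gamma$ be the expectation of $\Gamma_B$ given the context and the ordered block. Function norms are taken under $\Pi$.

**Lemma 6.** *(a) $\mathrm{KL}(P_B\|\Pi)\lesssim\Gamma+w+w^{3/2}$.*

*(b) If $Q\ge c\,\Pi$ for a constant $c>0$, then $\mathrm{KL}(P_B\|Q)\lesssim\Gamma+W+\|Q/\Pi-1-g\|_2^2$.*

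*Proof.* Number the block $1,\dots,b$. Relative to $\mu_k$, the frozen prediction of token $k$ has density $1+\langle h_k,\phi_k\rangle$, where $h_k=\sum_{j<k}G_{kj}\phi_j$. Write its projection as $1+\langle\tilde h_k,\phi_k\rangle$. Then $|\tilde h_k|\lesssim\min\{1,|h_k|\}$.

(a) The chain rule and $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(P_B\|\Pi)\lesssim\Gamma+\sum_k\mathbb E_{P_B}|h_k|^2$. The sum is at most $\|I+G_{BB}\|_{\rm op}\,w\le(1+\sqrt{2w})\,w$.

(b) Let $c'$ be a small constant. If $w'>c'$, then $1+w+w^{3/2}\lesssim w'^2\le W$. The claim then follows from (a) and $\mathrm{KL}(P_B\|Q)\le\mathrm{KL}(P_B\|\Pi)+\log(1/c)$.

Suppose $w'\le c'$. Put $M_k=\prod_{j\le k}(1+\langle\tilde h_j,\phi_j\rangle)$ and $R=M_b\Pi$. The chain rule gives $\mathrm{KL}(P_B\|R)\lesssim\Gamma$. The Donsker–Varadhan inequality, applied to $\log(R/Q)$, gives

$$\mathrm{KL}(P_B\|Q)\le2\,\mathrm{KL}(P_B\|R)+\chi^2(R\|Q)\lesssim\Gamma+\|M_b-Q/\Pi\|_2^2.$$

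It remains to show $\|M_b-1-g\|_2^2\lesssim W$. By orthogonality of martingale increments,

$$\|M_b-1-g\|_2^2\le2\sum_k\mathbb E_\Pi(M_{k-1}-1)^2|\tilde h_k|^2+2\sum_k\mathbb E_\Pi|\tilde h_k-h_k|^2.\tag{4}$$

Let $v_k=\sum_{j<k}w_{jk}$. Let $h'_k$ and $v'_k$ be $h_k$ and $v_k$ with $e^*$ omitted. By Hoeffding's inequality, $h_k$ and $h'_k$ are sub-Gaussian under $\Pi$, with variance proxies $O(v_k)$ and $O(v'_k)$.

*Second sum.* By regularity, $h_k-h'_k$ represents a probability vector with entries at least $\alpha$. Projection thus acts only if $|h'_k|\gtrsim1$, and it moves $h_k$ by $O(|h'_k|)$. Hence $|\tilde h_k-h_k|\lesssim|h'_k|^2$, and the sum is $\lesssim\sum_kv_k'^2\le w'^2\le W$.

*First sum.* Let $S_k=\sum_{j\le k}|\tilde h_j|^2$. The $\tilde h_j$ are bounded, so $M_k^{16}e^{-CS_k}$ is a supermartingale for some constant $C$. Cauchy–Schwarz gives $\mathbb EM_k^8\le(\mathbb Ee^{CS_b})^{1/2}$. Also $S_b\lesssim1+\sum_k|h'_k|^2$. For any constant $C'$, Jensen's inequality gives

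$$\mathbb E\,e^{C'\sum_k|h'_k|^2}\le\sum_{k:\,v'_k>0}\frac{v'_k}{w'}\,\mathbb E\,e^{C'w'|h'_k|^2/v'_k}\le2$$

once $c'$ is small (the case $w'=0$ is trivial). Thus $\|M_k\|_8\lesssim1$. The inequalities of Burkholder, Minkowski and Hölder now give

$$\|M_{k-1}-1\|_4^2\lesssim\sum_{j<k}\|M_{j-1}\|_8^2\|\tilde h_j\|_8^2\lesssim\sum_{j<k}v_j.$$

So the first sum in (4) is $\lesssim\sum_{j<k}v_jv_k\le W$. ∎

### B.3 The Pairs in a Random Block

Call an edge *weak* if $\sqrt{w_e}\le\theta$ and *strong* otherwise. Call it *huge* if $\sqrt{w_e}>L^{-3}$. Let $H$ be $G$ with the strong edges deleted.

**Lemma 7.** *With probability $1-O(n^{-10})$ over the block:*

*(a) $\|H_{BB}\|_{\rm op}\le\bar\theta:=CL\theta$;*

*(b) $B$ contains $O(bL)$ strong edges;*

*(c) the strong edges in $B$ that are not huge satisfy $\sum\sqrt{w_e}\lesssim1/L$.*

*Proof.* For (b) we show that every position has $O(L)$ strong neighbors in $B$. All failure events then increase with $B$. We may therefore select positions by independent Bernoulli$(\delta)$ variables $\xi_i$, since these select at least $b$ positions with probability at least $1/2$.

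We use two Chernoff bounds, each with failure probability $n^{-20}$. A sum of adapted variables in $[0,M]$ is $\lesssim ML$ plus the sum of their conditional means. A sum of independent positive semidefinite matrices of norm at most $M$ has norm $\lesssim ML$ plus the norm of its mean [16].

By (2), each position has $O(1/\delta)$ strong edges, whose values $\sqrt{w_e}$ sum to $O(\theta/\delta)$. This gives (b), and also $\|H\|_{\rm op}\lesssim\lambda+\theta/\delta\lesssim\theta/\delta$.

For (c), let $S_i=\sum_{j<i}\xi_j\sqrt{w_{ij}}$, summed over strong edges that are not huge. With high probability, every $S_i\lesssim\theta+L^{-2}\lesssim L^{-2}$, and

$$\sum_i\delta S_i\lesssim\theta\sum_j\xi_j\lesssim\theta(\delta n+L)\lesssim L^{-2}.$$

The adapted bound, applied to $\xi_i\min\{S_i,CL^{-2}\}$, gives $\sum_i\xi_iS_i\lesssim1/L$.

For (a), let $R$ project onto the selected positions and let $R'$ be an independent copy. The diagonal blocks of $H$ vanish. Averaging over random bipartitions therefore gives $\mathbb E\Phi(\|RHR\|)\le\mathbb E\Phi(4\|RHR'\|)$ for convex increasing $\Phi$. With high probability,

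$$\|HR'\|^2\lesssim\delta\|H\|^2+\lambda L\lesssim L\theta^2/\delta,$$

and every block row of $HR'$ has squared norm $\lesssim\delta\lambda+L\theta^2\lesssim L\theta^2$. Given such an $R'$, with high probability $\|RHR'\|^2\lesssim L^2\theta^2$. Finish by Markov's inequality with $\Phi(y)=(y-\bar\theta/2)_+$, using $\|H\|\lesssim n\theta$ on the failure event. ∎

### B.4 Building the Candidates

If Lemma 7 fails we use the head $\Pi$, at negligible total cost. If $B$ has two huge edges we also use $\Pi$. In that case $w'\ge L^{-6}$ and $w\lesssim L^6w'$, so Lemma 6(a) bounds the loss by $O(\Gamma+L^6W)$. From now on, $B$ has at most one huge edge.

**Strong edges.** Put $\gamma=\sqrt{1-\alpha/2}$. For a strong edge $e=\{i,j\}$, let

$$p_e=\min\{\gamma,\ 2\|g_e\|_\infty/\gamma\}\lesssim\sqrt{w_e}.$$

Draw $a\sim\mu_i$. Give token $i$ the law $(1-\gamma)\mu_i+\gamma\mathbf 1_a$, give token $j$ the law $\mu_j\cdot(1+g_e(a,\cdot)/(\gamma p_e))$, and keep the other marginals. Since $g_e\ge\alpha-1$, these $V$ products have densities between two positive constants. Their mixture has density exactly $1+g_e/p_e$.

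**Weak edges.** Let $\kappa=(1-\gamma)/3$ and $D=b(V-1)$. Each $u\in\mathbb R^D$ with $|u|\le\sqrt\alpha/2$ defines a product with density $\prod_i(1+\langle u_i,\phi_i\rangle)$. Suppose $u$ is random and symmetric, and $\mathbb Euu^\top$ equals $H_{BB}/\kappa$ plus a multiple of $I$. Expanding the product shows that the mixture has density $1+\kappa^{-1}\sum_{e\text{ weak}}g_e+\rho$, where

$$\|\rho\|_2^2\le\sum_{k=4,6,\dots}\|\mathrm{off}(\mathbb Eu^{\otimes k})\|_F^2.\tag{5}$$

Here off keeps the entries whose indices are all distinct.

**The full mixture.** Give weight $p_e$ to the mixture of each strong edge, weight $\kappa$ to the weak mixture, and the remaining weight to $\Pi$. By Lemma 7(c), $\sum p_e\le\gamma+O(1/L)\le1-2\kappa$. The result $\bar Q$ satisfies

$$\bar Q\ge\kappa\Pi,\qquad\bar Q/\Pi=1+g+\kappa\rho.$$

It remains to choose $u$.

**Enumerated candidates.** Let $c_0=\sqrt\alpha/4$. Since $b\bar\theta=o(1)$, spectral calculus gives a symmetric $F$ with

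$$\tfrac34F+\tfrac52F^2=\frac{D}{\kappa c_0^2}H_{BB},\qquad f:=\|F\|_{\rm op}\lesssim b\bar\theta.$$

Take $u=\pm c_0(a\,\mathbf e_l+\tau F\mathbf e_l)$. The sign, the basis vector $\mathbf e_l$ and the pair $(a,\tau)\in\{(1,1),(-\frac18,2)\}$ are independent and uniform. We have $\mathbb Ea\tau=3/8$ and $\mathbb E\tau^2=5/2$, so $\mathbb Euu^\top$ is as required. We also have $\mathbb Ea\tau^3=0$.

In $\mathrm{off}(\mathbb Eu^{\otimes k})$, terms with two factors $\mathbf e_l$ vanish. Each of the $k$ terms with one such factor is $c_0^k\,\mathbb E[a\tau^{k-1}]$ times a permutation of

$$U_k=\frac1D\sum_l\mathbf e_l\otimes(F\mathbf e_l)^{\otimes(k-1)},\qquad\|U_k\|_F\le\frac{f^{k-1}}{\sqrt D}.$$

For $k=4$ these terms vanish too. The term with no factor $\mathbf e_l$ is $c_0^k\,\mathbb E[\tau^k]$ times $U_k$ with $F$ applied to its first leg. So (5) gives $\|\rho\|_2^2\lesssim f^8/D$.

The mixture $\bar Q$ has $O(bL)$ components. By Lemma 6(b),

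$$\mathrm{KL}(P_B\|\bar Q)\lesssim\Gamma+W+b^7\bar\theta^8.\tag{6}$$

**Sampled candidates.** Assume $K\ge\sqrt n$. Let $\Lambda=(H_{BB}+\bar\theta I)/\kappa$ and $u=\Lambda^{1/2}\zeta$, with $\zeta$ uniform on $\{\pm1\}^D$. Then $|u|^2\lesssim b\bar\theta=o(1)$. For an independent copy $u'$, (5) and Khintchine's inequality give

$$\|\rho\|_2^2\le\sum_{k=4,6,\dots}\mathbb E\langle u,u'\rangle^k\lesssim\mathbb E\langle u,u'\rangle^4\lesssim\|\Lambda\|_F^4\lesssim b^2\bar\theta^4.$$

Let $Q$ be the average of $K$ independent components $q$ of $\bar Q$. A weak component has $\|q/\Pi-1\|_2^2=\prod_i(1+|u_i|^2)-1\lesssim b\bar\theta$, and a strong one has bounded density. Hence

$$\mathbb E\|Q/\Pi-\bar Q/\Pi\|_2^2\lesssim\Big(b\bar\theta+\sum p_e\Big)\Big/K.$$

Except with probability $e^{-cK}$, at least $\kappa K/2$ draws equal $\Pi$, and Lemma 6(b) applies. In the exceptional case the loss is $O(n)$, since every component has marginals bounded below. Thus

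$$\mathbb E\,\mathrm{KL}(P_B\|Q)\lesssim\Gamma+W+b^2\bar\theta^4+\frac{b\bar\theta+\sum p_e}K+ne^{-cK}.\tag{7}$$

Over the random block, $\mathbb E\sum p_e\lesssim\delta^2m\,\theta/\delta\le\delta n\theta$.

### B.5 Summing over Steps

Sum (6) or (7) over the $O(L/\delta)$ blocks, using Lemma 5, (3) and $b\le\delta n$. For enumerated candidates with $K\ge C\delta nL$,

$$\mathcal E=\tilde O(\delta^3n^2\lambda^2+\delta^{10}n^7\lambda^4).$$

For sampled candidates with $K\ge\sqrt n$,

$$\mathcal E=\tilde O(\delta^3n^2\lambda^2+n\sqrt{\delta\lambda}/K).$$

Take $1/\delta$ to be the corresponding expression in Theorem 1 times a large fixed power of $L$. If $\delta n<2$, all blocks are single tokens and $\mathcal E=0$. Otherwise (1) and the condition on $K$ both hold, and $\mathcal E\le\varepsilon$. ∎

## C Additional Theory: Proof of Theorem 2

**Overview.** Lemma 8 finds couplings for which every partition has many rigid pieces. Lemma 9 shows that such pieces are costly to predict.

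**Setup.** Let $P(x)\propto\exp(x^\top Jx/2)$ on $\{\pm1\}^n$. The matrix $J$ is symmetric with zero diagonal. Its entries above the diagonal are independent and uniform on $\pm\beta/\sqrt n$, where $\beta=1/(10\sqrt L)$. The standard norm bound for random sign matrices and a union bound give, with probability $1-o(1)$,

$$\|J\|_{\rm op}\le\tfrac18,\qquad\|J_{BB}\|_{\rm op}\le C_0\sqrt{|B|/n}\quad\text{for all }B.\tag{8}$$

We use the Poincaré inequality of [18]. If $\nu(x)\propto\exp(x^\top Ax/2+h^\top x)$ with $0\preceq A\prec I$ and $h$ arbitrary, then

$$(1-\|A\|_{\rm op})\,\mathrm{Var}_\nu f\le\sum_i\mathbb E_\nu\mathrm{Var}(f\mid X_{-i}).$$

Adding $I/4$ to $A$ does not change $\nu$. So whenever $\|A\|_{\rm op}\le1/4$, for multilinear $f$,

$$\mathrm{Var}_\nu f\le2\,\mathbb E_\nu|\nabla f|^2,\qquad\mathrm{Cov}_\nu X\preceq2I,\qquad\nu(\langle v,X-\mathbb EX\rangle\ge y)\le e^{-y^2/(4|v|^2)}.\tag{9}$$

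The tail bound follows by applying the covariance bound to all linear tilts of $\nu$.

Under (8), these bounds hold for $P$ given any context. The event $\Omega=\{\|JX\|_\infty\le1\}$ thus has probability at least $1-2n^{-24}$. By Doob's inequality, along any adaptive unmasking process,

$$P(\Omega\mid\text{context})\ge\tfrac12\ \text{ at all times, with probability at least }1-4n^{-24}.\tag{10}$$

In such contexts each masked spin takes each value with probability at least $1/(2(1+e^2))>1/20$. The one-hot covariance has half the norm of the spin covariance. So $P$ is $(1/20,1)$-stable.

### C.1 Most Pieces Are Rigid

Fix $x\in\{\pm1\}^n$ and an ordered partition of $[n]$ into *pieces*. For a piece $B$ of size $s$, let $S$ be the union of $B$ and all later pieces. Let $\nu$ be $P$ conditioned on $x_{S^c}$, and put $M=\mathbb E_\nu X_BX_B^\top$. For a small absolute constant $c_1$, set

$$\eta_s=c_1\beta s/\sqrt n,\qquad k_s=\lfloor s/(100L)\rfloor.$$

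We call $B$

- *admissible* if $L^2\le s\le n^{0.49}$;
- *typical* if $\|J_{SS}\|_{\rm op}\le1/8$, $\|J_{BB}\|_{\rm op}\le C_0\sqrt{s/n}$ and $\nu(\max_{i\in B}|(JX)_i|\le1)\ge1/2$;
- *rigid* if $\|\mathrm{off}(M-UU^\top)\|_F\ge\eta_s$ for every $U\in\mathbb R^{s\times k_s}$ with $\|U\|_F^2\le5s$.

**Lemma 8.** *Some $J$ satisfies (8) and the following. For every $x$ and every ordered partition, the admissible typical pieces that are not rigid cover fewer than $n/4$ positions.*

*Proof.* Fix an admissible piece and all couplings outside $B\times B$. We first show that, over $J_{BB}$,

$$\Pr[B\text{ is typical and not rigid}]\le e^{-s^2/10}.\tag{11}$$

We may assume that some value of $J_{BB}$ makes $B$ typical. Let $\mathcal A$ be the convex set of symmetric zero-diagonal $s\times s$ matrices of operator norm at most $C_0\sqrt{s/n}$. Write $\nu_A$ and $M_A$ for $\nu$ and $M$ with $J_{BB}$ replaced by $A\in\mathcal A$. Every $\nu_A$ satisfies (9).

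*The measures are close.* For $A,A'\in\mathcal A$, let $\Delta=A'-A$ and $f=X_B^\top\Delta X_B/2$. Along the segment from $A$ to $A'$, the derivative of the probability of an event is the covariance of its indicator with $f$. By (9), $\mathrm{Var}f\le2s\|\Delta\|_{\rm op}^2=o(1)$. So all $\nu_A$ are within $o(1)$ of each other in total variation.

*The moments determine the couplings.* Spins inside $B$ contribute at most $\beta s/\sqrt n=o(1)$ to each $(JX)_i$. Hence, with $\nu_0$-probability at least $1/3$, the spins outside $B$ exert fields of size at most $2$ on $B$. Given such outside spins, $X_B$ is a product under $\nu_0$, with marginals bounded below. Under this product and for any $y\in\mathbb R$, the quadratic polynomial $f-y$ has $L^2$ norm $\gtrsim\|\Delta\|_F$. By hypercontractivity its $L^4$ and $L^2$ norms are comparable. The Paley–Zygmund inequality gives

$$\nu_0(|f-y|\ge c\|\Delta\|_F)\ge c.$$

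By closeness in total variation, $\mathrm{Var}f\gtrsim\|\Delta\|_F^2$ throughout $\mathcal A$. Therefore

$$\tfrac12\langle\Delta,M_{A'}-M_A\rangle=\int_0^1\mathrm{Var}_{\nu_{A+\tau\Delta}}f\,d\tau\gtrsim\|\Delta\|_F^2.$$

It follows that $\|A'-A\|_F\lesssim\|\mathrm{off}(M_{A'}-M_A)\|_F$.

*Counting.* For each typical non-rigid value of $J_{BB}$, round a witness $U$ to the grid $n^{-3}\mathbb Z$. There are at most $n^{4sk_s}\le e^{s^2/25}$ rounded witnesses. Two values with the same rounded witness have moments within $3\eta_s$. For small $c_1$, they therefore differ in at most a tenth of the $\binom s2$ signs. A Hamming ball of that radius has probability at most $2^{-0.53\binom s2}$. This proves (11).

*Union bound.* The status of a piece does not depend on couplings inside earlier pieces. Fix the couplings between pieces, and expose those inside pieces from last to first. By (11), a given family of admissible pieces covering at least $n/4$ positions is entirely typical and non-rigid with probability at most $e^{-nL^2/40}$. There are at most $(4n)^n$ choices of $x$, partition and family. ∎

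### C.2 Rigid Pieces Are Costly

Fix this $J$. For a small constant $c$, define

$$\psi_s=c\min\{\eta_s^2,\ \eta_s/s\},\qquad r_s=\eta_s\sqrt{k_s}/2.$$

For admissible $s$,

$$Ls/n\lesssim\psi_s\le1/s,\qquad r_s\asymp s^{3/2}/(L\sqrt n).\tag{12}$$

**Lemma 9.** *Let $B$ be admissible and rigid, of size $s$.*

*(a) If a mixture $Q$ of $K$ products has $\mathrm{KL}(P_B\|Q)\le\psi_s$, then $K\ge k_s$ and $r_s\le C_1\log(Kn)$.*

*(b) Every sampled head has $\mathbb E\,\mathrm{KL}(P_B\|Q)\gtrsim\min\{\psi_s,\ r_s/K'\}$, where $K'=\max\{K,\lceil\sqrt n\rceil\}$.*

*Proof.* Let $d_H^2=\sum(\sqrt{P_B}-\sqrt Q)^2\le\mathrm{KL}(P_B\|Q)$. Writing $Q-P_B=2\sqrt{P_B}(\sqrt Q-\sqrt{P_B})+(\sqrt Q-\sqrt{P_B})^2$ shows that, when $\mathbb E_{P_B}f=0$,

$$|\mathbb E_Qf|\le2d_H\sqrt{\mathrm{Var}_{P_B}f}+d_H^2\|f\|_\infty.\tag{13}$$

Let $\mu$ be the mean of $P_B$. For a mixture of products, let $u$ be the mean of a random component minus $\mu$. Put $N=\mathbb Euu^\top$ and $r=\operatorname{tr}N\le4s$. We claim that for every mixture, finite or not,

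$$\mathrm{KL}(P_B\|Q)\le\psi_s\quad\Longrightarrow\quad\operatorname{rank}N\ge k_s\ \text{ and }\ r\ge r_s.\tag{14}$$

Apply (13) to the centered version of $(X_B-\mu)^\top A(X_B-\mu)$, with $A$ symmetric, zero on the diagonal and $\|A\|_F=1$. By (9) its variance is at most $16$, and it is bounded by $8s$. Hence

$$\|\mathrm{off}(M-\mu\mu^\top-N)\|_F\le8d_H+8s\,d_H^2\le\eta_s/2.$$

Let $N'$ retain the top $k_s-1$ eigenvalues of $N$. Rigidity, applied to $N'+\mu\mu^\top$, gives $\|N-N'\|_F\ge\eta_s/2$. Since $\|N-N'\|_F^2\le r^2/k_s$, (14) follows.

(a) The rank of $N$ is at most $K$, so $K\ge k_s$. Let $R^2=16\log(Kn)$. For each component with $|u|\ge R$, consider the event $\langle u/|u|,X_B-\mu\rangle\ge R/2$. By Chebyshev's inequality it has probability at least $1/2$ under that component. By (9), the union $E$ of these events has $P_B(E)\le1/n$. So $Q(E)\le2P_B(E)+2d_H^2\le4/s$. These components thus have total weight at most $8/s$, and $r_s\le r\le R^2+32$.

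(b) The expected loss is nonincreasing in $K$ [13], so we may take $K=K'\ge s$. Suppose it is at most $\psi_s$. By convexity and (14), applied to $\mathbb EQ$, a single candidate has $\mathbb E|u|^2\ge r_s$.

Let $\bar u$ be the average of $u$ over the $K$ draws, and put $y=\mathbb E|\bar u|^2\ge r_s/K$. Applying (13) to linear functions gives $\mathrm{KL}(P_B\|Q)\gtrsim\min\{|\bar u|^2,1/s\}$. Independence and $|u|^2\le4s$ give

$$\mathbb E|\bar u|^4\lesssim y^2+sy/K^2\le y^2+y/s.$$

By Cauchy–Schwarz,

$$\mathbb E\min\{|\bar u|^2,1/s\}\ge\frac{y^2}{y+s\,\mathbb E|\bar u|^4}\gtrsim\min\{y,1/s\}.$$

Since $1/s\ge\psi_s$, the claim follows. ∎

### C.3 Summing over Steps

It suffices to treat each value of the policy's seed. Let $s_*$ be the least integer $s\ge L^2$ with $k_s>K$ or $r_s>C_1\log(Kn)$. By (12),

$$s_*=\tilde O\big(\min\{K,\ (n\log^22K)^{1/3}\}\big),$$

and $2s_*\le n^{0.49}$ because $\log K\le n^{1/5}$.

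Cut each block of size at least $s_*$ into pieces with sizes in $[s_*,2s_*)$, and keep smaller blocks whole. Conditionals and marginals of a mixture of $K$ products are again such mixtures. By the chain rule, $\mathcal E$ is the expected sum over pieces of the divergence from such a mixture. By Lemma 9(a) and (12), each rigid piece of size $s\ge s_*$ costs $\gtrsim Ls/n$. For sampled heads this holds for every realization of the draws.

For enumerated heads, put $s_0=s_*$. For sampled heads, put $s_0=\min\{s_*,\lceil L^4K'^2/n\rceil\}$. Pieces with $s_0\le s<s_*$ are whole blocks, so by Lemma 9(b) and (12) the rigid ones also cost $\gtrsim Ls/n$.

Suppose $T\le n/(4s_0)$. Then pieces smaller than $s_0$ cover at most $n/4$ positions, and all other pieces are admissible. By (10), all pieces are typical with probability at least $1/2$. On that event, Lemma 8 shows that rigid pieces of size at least $s_0$ cover at least $n/2$ positions. Hence $\mathcal E\gtrsim L$, which exceeds $1$ for large $n$.

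So $\mathcal E\le1$ forces $T>n/(4s_0)$, which gives both bounds. ∎

## D Additional Theory: Proof of Proposition 4

Draw $k$ uniformly from $[n]$. Let $X$ list the values, at $n$ distinct points, of a uniform polynomial over $\mathbb F_V$ of degree less than $k$. Given $k$, any $k$ tokens are independent and uniform, and they determine the rest. We may assume $T\le n/16$ and fix the policy's seed.

Until it selects the block containing the $k$th revealed token, the policy behaves as it would on uniform tokens. Blocks of size at least $n/(2T)$ cover half the positions. So with probability at least $1/8$, the $k$th revealed token is the $j$th of a block of size $s\ge n/(2T)$, with $s/4\le j\le3s/4$.

Condition on $k$ and the context of this block. The block has entropy $j\log V$, and any $j$ of its tokens are independent and uniform. For a mixture $Q$ of $K$ products, draw the component $Z$ from its posterior under $Q$ given $X_B$. Then

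$$\mathbb E[-\log Q(X_B)]\ge\mathbb E[-\log q_Z(X_B)]\ge\sum_{i\in B}H(X_i\mid Z)\ge s\log V-\frac sj\log K.$$

The last step averages the bound $\sum_{i\in I}I(X_i;Z)\le\log K$ over subsets $I$ of size $j$. The block therefore costs at least $(s/4)\log V-4\log K$ more than its entropy.

Given $k$, every other block costs at least its conditional entropy. Since $H(X)\le H(X\mid k)+\log n$,

$$\mathcal E\ge\frac18\Big(\frac{n\log V}{8T}-4\log K\Big)-\log n.$$

As $K\ge n$, the claim follows. ∎
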